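\documentclass[11pt,oneside]{amsart}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[Drift estimation for SPDEs with fractional noise]{Drift estimation for SPDEs with multiplicative fractional noise: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of Cialenco's theorem on the maximum likelihood estimator for diagonalizable parabolic equations with multiplicative fractional noise. The one covariance that has to be computed follows, for all Hurst parameters $H\in(0,1)$ at once, from the formula for the sum of the roots of a quadratic equation. The proof uses no fractional calculus, martingale theory or Girsanov theorem.

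\vskip 0.3 true cm
\noindent {\bf AMS 2020:} Primary 60H15; Secondary 62F12, 60G22
\vskip 0.2 true cm
\noindent {\bf Keywords:} Maximum likelihood, stochastic PDE, fractional Brownian motion, strong consistency, Cauchy--Schl\"omilch substitution
\end{abstract}
\maketitle

\section{Introduction}

The drift of a stochastic partial differential equation can often be recovered in two ways: by observing the solution for a long time, or by observing its high Fourier modes for a fixed time; see the survey \cite{Survey}. For diagonalizable equations with multiplicative Wiener noise both regimes were studied by Cialenco and Lototsky \cite{CL}. Cialenco \cite{C} then treated the equation
\begin{equation}\label{eq:main}
du(t)=(\mathcal A_0+\theta\mathcal A_1)u(t)\,dt+\mathcal Mu(t)\,dW^H(t),\qquad u(0)=u_0,
\end{equation}
where $W^H$ is a fractional Brownian motion with Hurst parameter $H\in(0,1)$. The main theorem of that paper \cite[Theorem 6]{C} says that the maximum likelihood estimator (MLE) of $\theta$ built from one mode is unbiased, and gives its strong consistency and asymptotic normality in both regimes, with explicit variances.

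The proof in \cite{C} is brief because it quotes the theorem on the \emph{fundamental martingale}: a suitable multiple of $\int_0^T[s(T-s)]^{1/2-H}dW^H(s)$ is a martingale with quadratic characteristic $T^{2-2H}$. The estimator is then derived from the theorems of L\'evy and Girsanov, and its consistency from the law of large numbers for martingales. The difficulty lies in the quoted theorem, which goes back to Molchan and Golosov \cite{MG}. Norros, Valkeila and Virtamo \cite{NVV} proved it through a series of beta-type integral identities and applied it to drift estimation; see also Le Breton \cite{LB}. Other approaches use fractional calculus \cite{Mishura}, the spectral representation \cite{DF}, or the Lamperti transformation \cite{NP}.

For $H>1/2$ the underlying fact is that $\int_0^1[s(1-s)]^{1/2-H}|t-s|^{2H-2}ds$ is constant in $t\in(0,1)$. This is the equilibrium formula of P\'olya, Szeg\H{o} and Riesz, which can be proved by a M\"obius substitution; see \cite{CSW} for its history. For $H<1/2$ that integral diverges, and its counterpart is a principal value formula for the fractional Laplacian \cite{Dyda}. On the statistical side, the work closest to ours is by Mishura, Ralchenko and Shklyar \cite{MRS}. They avoid the Girsanov theorem and deduce consistency from the independence of the increments of the estimator, an idea that we also use. Their continuous-time results do not cover $H<1/2$, and for $H>1/2$ they take the integral identity from \cite{NVV}.

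The purpose of this note is to prove the theorem of \cite{C} in full, the integral identity included, by a simpler argument. We differentiate the covariance of $W^H$ only once. The resulting integral converges absolutely for every $H$, and its integrand is, up to sign, a power of the single quantity
$$
r=\frac{(t-s)^2}{s(1-s)}.
$$
Each value of $r$ is taken at two points $s$, the roots of a quadratic equation, and the integral depends only on their sum. Thus one substitution, which does not involve $H$, evaluates it. Pairing roots in this way is the classical device behind the Cauchy--Schl\"omilch transformation and the identities of Boole and Glasser \cite{CS,Glasser}. We have not seen it applied to this kernel, and that application is our contribution. The statements proved below are known.

Section \ref{sec:prelim} describes the solution and treats the scalar problem. Section \ref{sec:MLE} states and proves the theorem, and Section \ref{sec:ex} gives two examples. Besides calculus and the basic properties of Gaussian variables, we use only the continuity of Brownian paths and the fact that the paths of $W^H$ are locally H\"older continuous of every order less than $H$.

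\section{Preliminary results}\label{sec:prelim}

\subsection{The equation and its solution}
Throughout, $W^H$ is a continuous centered Gaussian process with covariance
$$
R(s,t)=\tfrac12\left(s^{2H}+t^{2H}-|t-s|^{2H}\right),\qquad s,t\ge0,
$$
and $\theta$ belongs to an open set $\Theta\subset\mathbb R$. We recall the setting of \cite{C}.

Equation \eqref{eq:main} in a Hilbert space $\mathbf H$ is \emph{diagonalizable} if there is an orthonormal basis $\{h_k\}_{k\geq1}$ with
$$
\mathcal A_0h_k=\rho_kh_k,\qquad \mathcal A_1h_k=\nu_kh_k,\qquad \mathcal Mh_k=\mu_kh_k .
$$
Numbers $\lambda_k\ge c>0$ define the spaces $\mathbf H^\gamma$ with norms $\|\sum_k f_kh_k\|_\gamma^2=\sum_k\lambda_k^{2\gamma}f_k^2$. The equation is \emph{parabolic} in $(\mathbf H^{\gamma+m},\mathbf H^\gamma,\mathbf H^{\gamma-m})$ if there are constants $\delta>0$, $C_1$, $C_2$ such that, for all $k$ and all $\theta\in\Theta$,
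$$
|\rho_k+\theta\nu_k|\le C_1\lambda_k^{2m},\qquad
2(\rho_k+\theta\nu_k)+\mu_k^2+\delta\lambda_k^{2m}\le C_2 .
$$
The next definition is \cite[Definition 5]{C}; it corresponds to the Wick interpretation of \eqref{eq:main}.

\begin{definition}
For deterministic $u_0=\sum_ku_k(0)h_k\in\mathbf H^\gamma$, the solution of \eqref{eq:main} is $u(t)=\sum_ku_k(t)h_k$, where
\begin{equation}\label{eq:modes}
u_k(t)=u_k(0)\exp\left((\rho_k+\theta\nu_k)t-\tfrac12\mu_k^2t^{2H}+\mu_kW^H(t)\right).
\end{equation}
\end{definition}

For a parabolic equation the series converges in $\mathbf H^\gamma$. Indeed, for $t>0$ the inequality $2\mu w-\mu^2t^{2H}\le t^{-2H}w^2$ gives
$$
\|u(t)\|_\gamma^2\le\|u_0\|_\gamma^2\exp\left(C_2t+t^{-2H}W^H(t)^2\right).
$$
Parabolicity will not be needed again.

\subsection{Drift estimation for fractional Brownian motion}
The kernel and the constants in \cite{C} are
\begin{gather*}
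l_H(T,s)=C_H[s(T-s)]^{\frac12-H},\quad 0<s<T,\qquad
C_H=\left(\frac{\Gamma(3-2H)}{2H\,\Gamma(\frac32-H)^3\,\Gamma(\frac12+H)}\right)^{1/2},\\
b_1=C_H\mathrm B(\tfrac32-H,\tfrac32-H),\qquad
b_2=C_H\mathrm B(\tfrac12+H,\tfrac32-H).
\end{gather*}
Write $l(s)=l_H(1,s)$ and $\varphi(y)=\operatorname{sgn}(y)|y|^{2H-1}$. The definition of the beta function and the formula $\mathrm B(a,b)=\Gamma(a)\Gamma(b)/\Gamma(a+b)$ give
\begin{equation}\label{eq:const}
\int_0^1l(s)\,ds=b_1,\qquad \int_0^1l(s)s^{2H-1}ds=b_2,\qquad 2Hb_1b_2=1 .
\end{equation}
The following is the main step.

\begin{proposition}\label{prop:key}
For all $H\in(0,1)$ and $t\in[0,1]$,
$$
\int_0^1l(s)\varphi(t-s)\,ds=(2t-1)\,b_2 .
$$
\end{proposition}

\begin{proof}
For $t=0$, and by symmetry for $t=1$, this is in \eqref{eq:const}. Let $0<t<1$. The integrand is absolutely integrable and equals $C_H\operatorname{sgn}(t-s)\,r^{H-1/2}$, where
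$$
r=\frac{(t-s)^2}{s(1-s)}=\left(t\sqrt{\frac{1-s}{s}}-(1-t)\sqrt{\frac{s}{1-s}}\right)^2 .
$$
The expression in parentheses has negative derivative in $s$, runs from $+\infty$ to $-\infty$, and vanishes at $s=t$. So $s\mapsto r$ has two smooth inverse branches on $(0,\infty)$: a decreasing one $s_-$ onto $(0,t)$ and an increasing one $s_+$ onto $(t,1)$. They are the roots of $(1+r)s^2-(2t+r)s+t^2=0$, whence
$$
s_-(r)+s_+(r)=1+\frac{2t-1}{1+r}.
$$
Taking $r$ as the variable on both intervals, we find that the integral equals
$$
-C_H\int_0^\infty r^{H-\frac12}\,(s_-+s_+)'(r)\,dr
=(2t-1)\,C_H\int_0^\infty\frac{r^{H-\frac12}}{(1+r)^2}\,dr .
$$
The last integral is Euler's integral for $\mathrm B(\frac12+H,\frac32-H)$.
\end{proof}

The estimator will be a weighted average of the slope of a path. For a function $x$ with $x(0)=0$ that is locally H\"older of order $H/2$, and for $T>0$, put
\begin{equation}\label{eq:L}
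L_Tx=\frac1{b_1T^{2-2H}}\int_0^Tl_H(T,s)\,dx(s)=\frac1{b_1T}\int_0^1l(s)\,d_sx(Ts).
\end{equation}
These are improper Riemann--Stieltjes integrals. To see that they exist, subtract the chord $sx(T)$ from $x(Ts)$ and integrate by parts:
\begin{equation}\label{eq:parts}
L_Tx=\frac{x(T)}T-\frac1{b_1T}\int_0^1l'(s)\,\big[x(Ts)-sx(T)\big]\,ds .
\end{equation}
Here $|l'(s)|\le C_H[s(1-s)]^{-1/2-H}$, and the bracket is $O([s(1-s)]^{H/2})$, locally uniformly in $T$. Hence the boundary terms vanish, the integral converges absolutely, and $L_Tx$ is continuous in $T$ by dominated convergence. By \eqref{eq:const},
\begin{equation}\label{eq:powers}
L_T(t\mapsto t)=1,\qquad L_T\left(t\mapsto \tfrac12t^{2H}\right)=\frac{Hb_2}{b_1}\,T^{2H-1}.
\end{equation}

Now set
$$
Z_T=L_TW^H,\qquad \tau_T=T^{2H-2}/b_1^2 .
$$
The map $t\mapsto W^H(t)\in L^2(\Omega)$ is H\"older of order $H$, so for $x=W^H$ the integral in \eqref{eq:parts} also converges absolutely in $L^2(\Omega)$. Therefore $Z$ and $W^H$ are jointly Gaussian and centered, and by Fubini's theorem
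\begin{equation}\label{eq:fubini}
\mathbb E[\xi Z_T]=L_T\big(s\mapsto\mathbb E[\xi W^H(s)]\big),\qquad \xi\in L^2(\Omega).
\end{equation}

\begin{remark}
In \cite{C} the integral of $l_H$ against $W^H$ is a Wiener integral. Definition \eqref{eq:L} gives its version that is continuous in $T$. Indeed, the two integrals agree on $[\varepsilon,T-\varepsilon]$, where the kernel is smooth. As $\varepsilon\to0$, the rest of the kernel tends to zero in $L^2(0,T)$ if $H\ge1/2$, and in total variation if $H<1/2$. In either case its Wiener integral tends to zero in $L^2(\Omega)$.
\end{remark}

\begin{proposition}\label{prop:Z}
For $0<t\le T$,
\begin{equation}\label{eq:cov}
\mathbb E[W^H(t)Z_T]=t\,\tau_T,\qquad \mathbb E[Z_tZ_T]=\tau_T .
\end{equation}
In particular $Z_T\sim\mathcal N(0,\tau_T)$. Moreover, $Z_T\to0$ almost surely as $T\to\infty$.
\end{proposition}

\begin{proof}
The function $R(\cdot,t)$ is absolutely continuous, with derivative $H[\varphi(t-s)-\varphi(-s)]$ at $s$, and $R(Ts,t)=T^{2H}R(s,t/T)$. By \eqref{eq:fubini}, Proposition \ref{prop:key} and \eqref{eq:const},
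\begin{align*}
\mathbb E[W^H(t)Z_T]
&=\frac{HT^{2H-1}}{b_1}\int_0^1l(s)\big[\varphi(t/T-s)-\varphi(-s)\big]\,ds\\
&=\frac{HT^{2H-1}}{b_1}\cdot\frac{2t\,b_2}{T}=t\,\tau_T .
\end{align*}
Using \eqref{eq:fubini} again, $\mathbb E[Z_TZ_t]=L_t(s\mapsto s\tau_T)=\tau_T=\min(\tau_t,\tau_T)$. So the continuous Gaussian process $\beta$ on $(0,\infty)$ defined by $\beta(\tau_T)=Z_T$ has the law of a standard Brownian motion restricted to $(0,\infty)$. Hence $\beta(0+)=0$ almost surely. Since $\tau_T\to0$ as $T\to\infty$, the last assertion follows.
\end{proof}

The likelihood now comes from the usual orthogonal decomposition in a Gaussian linear model; compare Grenander \cite{Gren}. This step is needed only to identify the estimator as the MLE.

\begin{proposition}\label{prop:lik}
Let $X(t)=\theta t+\sigma W^H(t)$ be observed on $[0,T]$, with $\sigma\ne0$ known. Then $L_TX$ is the unique maximizer of the likelihood over $\theta\in\mathbb R$.
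\end{proposition}

\begin{proof}
Observing $X$ is equivalent to observing the number $L_TX=\theta+\sigma Z_T$ together with the residual path
$$
X(t)-tL_TX=\sigma\big(W^H(t)-tZ_T\big),\qquad 0\le t\le T.
$$
The residual does not involve $\theta$. By \eqref{eq:cov} it is uncorrelated with $Z_T$, hence independent of it. The law of the pair is thus $\mathcal N(\theta,\sigma^2\tau_T)\otimes Q$, with $Q$ free of $\theta$. The likelihood is therefore proportional to $\exp\big(-(L_TX-\theta)^2/(2\sigma^2\tau_T)\big)$.
\end{proof}

\section{Maximum likelihood estimator for SPDEs}\label{sec:MLE}

Suppose that $H$ is known and that the mode $u_k$ is observed on $[0,T]$. With $v_k(t)=\ln(u_k(t)/u_k(0))$, the estimator of \cite{C} is
\begin{equation}\label{eq:MLE}
\widehat\theta_{k,T}=\frac{\int_0^Tl_H(T,s)\,dv_k(s)}{\nu_kb_1T^{2-2H}}
+\frac{Hb_2\mu_k^2}{\nu_kb_1T^{1-2H}}-\frac{\rho_k}{\nu_k}.
\end{equation}
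As is implicit in \cite{C}, the index $k$ runs over the modes for which the formulas make sense: $u_k(0)\ne0$, $\nu_k\neq0$, and $\mu_k\ne0$ wherever we divide by $\mu_k$. The true value of the parameter is denoted by $\theta_0$.

\begin{theorem}[Cialenco \cite{C}]\label{th:main}
Let \eqref{eq:main} be diagonalizable and parabolic in $(\mathbf H^{\gamma+m},\mathbf H^\gamma,\mathbf H^{\gamma-m})$, where $\gamma\in\mathbb R$ and $m>0$. Let $u_0\in\mathbf H^\gamma$ and $H\in(0,1)$.
\begin{enumerate}
\item $\mathbb E\,\widehat\theta_{k,T}=\theta_0$ for all $k$ and all $T>0$.
\item Fix $k$ and let $T\to\infty$. Then $\widehat\theta_{k,T}\to\theta_0$ almost surely, and
$$
T^{1-H}(\widehat\theta_{k,T}-\theta_0)\xrightarrow{d}\mathcal N\big(0,\mu_k^2/(b_1^2\nu_k^2)\big).
$$
\item Fix $T>0$ and let $k\to\infty$. If $\mu_k/\nu_k\to0$, then $\widehat\theta_{k,T}\to\theta_0$ almost surely, and
$$
|\nu_k/\mu_k|\,(\widehat\theta_{k,T}-\theta_0)\xrightarrow{d}\mathcal N\big(0,T^{2H-2}/b_1^2\big).
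$$
\end{enumerate}
If $\mu_k\ne0$, then $\widehat\theta_{k,T}$ maximizes over $\theta\in\mathbb R$ the likelihood of $\{u_k(t),\,0\le t\le T\}$.
\end{theorem}

\begin{proof}
By \eqref{eq:modes}, observing $u_k$ is equivalent to observing
$$
X_k(t):=\frac{v_k(t)+\frac12\mu_k^2t^{2H}-\rho_kt}{\nu_k}=\theta_0t+\frac{\mu_k}{\nu_k}W^H(t).
$$
Apply $L_T$ to both expressions and use \eqref{eq:powers}:
\begin{equation}\label{eq:error}
\widehat\theta_{k,T}=L_TX_k=\theta_0+\frac{\mu_k}{\nu_k}Z_T .
\end{equation}
By Proposition \ref{prop:Z}, $Z_T\sim\mathcal N(0,T^{2H-2}/b_1^2)$. This proves (1), and shows that the normalized errors in (2) and (3) have exactly the stated laws for every $k$ and $T$. The almost sure convergence in (2) holds because $Z_T\to0$, and that in (3) because $Z_T$ does not depend on $k$. The last assertion is Proposition \ref{prop:lik} with $\sigma=\mu_k/\nu_k$.
\end{proof}

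\begin{remark}
The theorem on the fundamental martingale is a by-product. For $M_T^H=\int_0^Tl_H(T,s)\,dW^H(s)=b_1T^{2-2H}Z_T$, formulas \eqref{eq:cov} give $\mathbb E[W^H(s)M^H_T]=s/b_1$ for $s\le T$, and $\mathbb E(M_T^H)^2=T^{2-2H}$. The first quantity does not depend on $T$. Hence, for $t\le T$, the increment $M^H_T-M^H_t$ is independent of $\{W^H(s),\,s\le t\}$.
\end{remark}

\section{Examples}\label{sec:ex}

We apply \eqref{eq:error} to the two examples of \cite{C}, posed here on $(0,\pi)$ with Dirichlet boundary conditions. Thus $h_k(x)=\sqrt{2/\pi}\sin kx$, $\lambda_k=k$ and $m=1$. Assume that $u_0\in L^2(0,\pi)$ has no vanishing Fourier coefficient and that the closure of $\Theta$ is a compact subset of $(0,\infty)$.

\smallskip
\noindent{\bf Example 1.} For the heat equation $du=\theta u_{xx}\,dt+u\,dW^H$ we have $\rho_k=0$, $\nu_k=-k^2$ and $\mu_k=1$, so
$$
\widehat\theta_{k,T}=\theta_0-Z_T/k^2 .
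$$
The estimator is strongly consistent in both regimes, and its variance is $T^{2H-2}/(b_1^2k^4)$.

\smallskip
\noindent{\bf Example 2.} For $du=(\Delta u+\theta u)\,dt+(1-\Delta)^qu\,dW^H$ with $q\le1/2$ we have $\rho_k=-k^2$, $\nu_k=1$ and $\mu_k=(1+k^2)^q$, so
$$
\widehat\theta_{k,T}=\theta_0+(1+k^2)^qZ_T .
$$
The estimator is strongly consistent as $T\to\infty$. Since $Z_T\ne0$ almost surely, it is consistent as $k\to\infty$ if and only if $q<0$.

\end{document}
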